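# Free-Endpoint Optimal Control of Bloch Ensembles with Larmor Dispersion and a Common Target Is a Convex Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative methods for the optimal control of bilinear ensembles produce extremals, and it is usually unknown whether these are global minimizers. We settle this question for relaxation-free Bloch systems with dispersed Larmor frequencies, two unconstrained controls, and a common initial state and target. For every duration, the least control energy is a convex functional of the fidelity profile over frequency. The free-endpoint problem is therefore exactly equivalent to a convex problem, for every positive scalar control weight and every frequency distribution. When the longitudinal components of the initial state and the target differ in modulus, as in broadband excitation, the functional is an explicit entropy integral. In that case the optimal control is unique, a contraction computes it, and a test on the zeros of two entire functions distinguishes it from all other extremals. We also reduce the design of a fixed $SU(2)$ rotation, without loss, to a state transfer of half the duration. Finally, for transfers from equilibrium, we determine the optimal error exponent on a frequency band under an average power constraint.

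## 1 Introduction

Steering many spins of different natural frequencies with one radio-frequency (RF) field is a basic task in spectroscopy, imaging and quantum information [2]. Accuracy over a wide band costs pulse energy, which is limited by heating. The designer thus wants the best compromise between energy and terminal error in a given time. This optimal control problem is nonconvex in the control, and it can have arbitrarily many extremals.

Wang and Li [1] treat such free-endpoint problems for general bilinear ensembles by solving a sequence of linear-quadratic problems. Their convergence result needs a sufficiently large control weight, and their argument for global optimality assumes regularity of a limiting value function. Iterative quadratic programming has since been analyzed for fixed endpoints [3]. For spin ensembles, the limits of power-constrained pulses have been explored numerically [4], and global optima at the lowest orders of robustness have been located by searching the families of Pontryagin extremals [5].

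A second line of work synthesizes a pulse from a prescribed response, by the Shinnar–Le Roux (SLR) algorithm [6] or by inverse scattering [8, 9]. It provides a nonlinear Parseval formula, which gives the least energy for a prescribed longitudinal magnetization [7, 8]. Magland and Epstein [10] found the least-energy self-refocused pulse with one prescribed transverse component; see [11] for an SLR version. These results start from equilibrium. They are the closest antecedents of our energy formula, and we take from them the use of minimum-phase factors. Ong et al. [12] optimize discrete SLR pulses by a semidefinite relaxation, which they observe numerically to be almost always tight.

In this paper, we show that the continuous-time problem is exactly convex when the fidelity profile is taken as the unknown. The result holds for any common initial state and target, at any fixed duration. Under a generic condition on the two endpoints, it yields uniqueness, a globally convergent iteration for every scalar weight, and a necessary and sufficient test of global optimality. This covers the broadband excitation problem of [1, Example 2]. We then prove that the construction of rotations from state transfers due to Luy et al. [13] wastes no energy. For transfers from equilibrium, we also compute the best exponential rate at which the broadband error can decay under a power constraint. Relaxation, RF inhomogeneity, amplitude bounds and frequency-dependent targets are not treated.

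The paper proceeds as follows. Section 2 derives the convex problem, the iteration and the optimality test. Section 3 deals with rotations, and Section 4 with the error exponent. Section 5 gives examples. Two longer proofs are in the Appendix.

## 2 Optimal Control of Bloch Ensembles

We consider the ensemble

$$
\frac{d}{dt}X(t,\omega)=\begin{bmatrix}0&-\omega&u_1\\ \omega&0&-u_2\\ -u_1&u_2&0\end{bmatrix}X(t,\omega),\qquad X(0,\omega)=X_0, \tag{1}
$$

where $\omega\in\mathbb R$ and $u\in L^2([0,T];\mathbb R^2)$. The initial state $X_0$ and the target $X_d$ are unit vectors independent of $\omega$, with third components $z_0$ and $z_d$. Given $R>0$ and a positive measure $\mu$ on $\mathbb R$ of finite mass $m>0$, the problem is

$$
\min_u\quad J(u)=\frac R2\|u\|^2+\int|X(T,\omega)-X_d|^2\,d\mu(\omega), \tag{P1}
$$

where $\|u\|^2=\int_0^T(u_1^2+u_2^2)\,dt$ is the energy. Finite ensembles correspond to atomic $\mu$.

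The *profile* of $u$ is

$$
x_u(\omega)=X_d\cdot X(T,\omega),\qquad \omega\in\mathbb R,
$$

so that $|X(T,\omega)-X_d|^2=2(1-x_u(\omega))$. It is essential to keep all real frequencies, including those outside the support of $\mu$. We write $x_0$ for the profile of the zero control, $\mathcal C$ for the set of all profiles, and $E(x)$ for the least energy of a control with profile $x\in\mathcal C$.

If controls converge weakly in $L^2$, their trajectories converge for each $\omega$, by the Arzelà–Ascoli theorem. Hence the least energy $E(x)$ is attained and (P1) has a minimizer.

### 2.1 Spinor Representation

For $h(\omega)=\int\hat h(\tau)e^{i\omega\tau}d\tau$, we call $\hat h$ the kernel of $h$ and its support the spectrum of $h$. We put $\|h\|^2=\frac1{2\pi}\int|h|^2d\omega=\int|\hat h|^2d\tau$ and use two spaces:

- $\mathcal P$, the complex $L^2$ functions with spectrum in $[0,T]$;
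- $\mathcal H$, the real $L^2$ functions with spectrum in $[-T,T]$.

Their elements are entire, tend to zero along $\mathbb R$, and satisfy $\sup_{\mathbb R}|h|\le\sqrt{2T}\,\|h\|$. The involution $h^\sharp(\omega)=e^{i\omega T}\overline{h(\bar\omega)}$ preserves $\mathcal P$. The symbols $H^1,H^2,H^\infty$ denote the Hardy spaces of the upper half-plane. Standard facts on these spaces and on functions of exponential type can be found in [16, 17].

Let $\sigma_1,\sigma_2,\sigma_3$ be the Pauli matrices, and let $U(t,\omega)\in SU(2)$ solve

$$
\dot U=-\tfrac i2(u_2\sigma_1+u_1\sigma_2+\omega\sigma_3)U,\qquad U(0,\omega)=I. \tag{2}
$$

Then $X\cdot\sigma=U(X_0\cdot\sigma)U^*$. With $v=(u_1-iu_2)/2$, the first column $(a,b)$ of $W=e^{i\omega t/2}U$ satisfies

$$
\dot a=-\bar vb,\qquad \dot b=i\omega b+va,\qquad (a,b)|_{t=0}=(1,0). \tag{3}
$$

At $t=T$ the second column of $W$ is $(-b^\sharp,a^\sharp)$.

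**Lemma 1.** *The map $u\mapsto(a-1,b)|_{t=T}$ is a bijection from $L^2([0,T];\mathbb R^2)$ onto*

$$
\mathcal M=\{(g,b)\in\mathcal P^2:\ |1+g|^2+|b|^2=1\text{ on }\mathbb R\}.
$$

*Its inverse is Lipschitz on bounded sets, and $\|u\|^2=4\|a-1\|^2+4\|b\|^2$.*

*Proof:* See Appendix 7.1, which also gives an explicit inversion formula. $\square$

Lemma 1 is an $L^2$ form of the SLR correspondence. Closely related inverse results are in [9, Theorem 1.5.1] and [14].

We next adapt the coordinates to the endpoints. Choose unit vectors $f,e\in\mathbb C^2$ with Bloch vectors $X_0,X_d$, put $e_\perp=(-\bar e_2,\bar e_1)$, and define

$$
p=e^*W(T,\cdot)f,\qquad q=e_\perp^*W(T,\cdot)f.
$$

Then

$$
|p|^2=\frac{1+x_u}2,\qquad |q|^2=\frac{1-x_u}2. \tag{4}
$$

For the zero control these functions are

$$
p_0=\bar e_1f_1+\bar e_2f_2\,e^{i\omega T},\qquad q_0=-e_2f_1+e_1f_2\,e^{i\omega T}. \tag{5}
$$

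Let $S(y_1,y_2)=(-y_2^\sharp,y_1^\sharp)$, so that $W(T,\cdot)f=(f_1+f_2S)(a,b)$. The map $S$ is antilinear and $S^2=-1$. At each real $\omega$, the vector $Sy$ is orthogonal to $y$ and has the same length. Thus $f_1+f_2S$ preserves pointwise lengths and is a bijection of $\mathcal P^2$, with inverse $\bar f_1-f_2S$. By Lemma 1, controls are in bijection with the pairs satisfying

$$
p\in p_0+\mathcal P,\qquad q\in q_0+\mathcal P,\qquad |p|^2+|q|^2=1\text{ on }\mathbb R, \tag{6}
$$

and

$$
\|u\|^2=4\|p-p_0\|^2+4\|q-q_0\|^2. \tag{7}
$$

### 2.2 Convexity of the Minimum Energy

By (4), a profile fixes $|p|$ and $|q|$. The two terms of (7) can then be minimized separately. The result is expressed through the strictly convex function

$$
\Lambda(y)=y-1-\log y\ \ge 0.
$$

**Lemma 2.** *Let $\varphi=c_1+c_2e^{i\omega T}$ with $\Delta=|c_1|^2-|c_2|^2\neq0$. Let $P\ge0$ satisfy $P-|\varphi|^2\in\mathcal H$. Then there exist $h\in\mathcal P$ with $|\varphi+h|^2=P$ on $\mathbb R$, and among them*

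$$
\min\|h\|^2=\frac{|\Delta|}{2\pi}\int\Lambda\Big(\frac{P}{|\varphi|^2}\Big)d\omega<\infty. \tag{8}
$$

*The minimizer is unique. It is the only such $h$ for which $\varphi+h$ has no zeros in the half-plane $\Delta\operatorname{Im}\omega>0$.*

*Proof:* Applying $\sharp$ if necessary, we assume $\Delta>0$. Then $\varphi$ and $1/\varphi$ belong to $H^\infty$. For $h\in\mathcal P$, the terms of

$$
\frac h\varphi=\frac1{c_1}\sum_{k\ge0}\Big(-\frac{c_2}{c_1}\Big)^ke^{ik\omega T}h
$$

have nonoverlapping spectra. Summing their squared norms gives

$$
\|h\|^2=\Delta\,\|h/\varphi\|^2. \tag{9}
$$

*Existence.* The function $y=P/|\varphi|^2$ is real-analytic and tends to $1$ at infinity, and $y-1\in L^2$. It has finitely many real zeros, so $\log y\in L^2$ and $\Lambda(y)\in L^1$. Take $\ell\in H^2$ with $\operatorname{Re}\ell=\frac12\log y$ on $\mathbb R$. Then $e^\ell$ is a bounded outer function. Since $\operatorname{Re}\ell$ is bounded above, we have $e^\ell-1\in H^2$ and $e^\ell-1-\ell\in H^1$.

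Put $h=\varphi(e^\ell-1)\in H^2$. On $\mathbb R$ we have $|\varphi+h|^2=P$ and

$$
e^{i\omega T}\bar h=\frac{e^{i\omega T}(P-|\varphi|^2)-\varphi\varphi^\sharp(e^\ell-1)}{\varphi e^\ell}.
$$

The numerator is in $H^2$, the denominator is outer, and the quotient is in $L^2(\mathbb R)$. By Smirnov's theorem the quotient is in $H^2$. Hence the spectrum of $h$ lies in $[0,T]$.

*Value.* On $\mathbb R$,

$$
|e^\ell-1|^2=\Lambda(y)-2\operatorname{Re}(e^\ell-1-\ell).
$$

Functions in $H^1$ have integral zero. By (9), $\|h\|^2$ equals the right side of (8).

*Minimality.* For any admissible $\tilde h$, the function $1+\tilde h/\varphi\in H^\infty$ has modulus $\sqrt y$ on $\mathbb R$. It therefore equals $\iota e^\ell$ with $\iota$ inner. The bounded function $1-\iota=(h-\tilde h)/(\varphi e^\ell)$ is square integrable, because $|e^\ell|\to1$ at infinity, so it lies in $H^2$. On $\mathbb R$,

$$
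|\iota e^\ell-1|^2-|e^\ell-1|^2=|1-\iota|^2+2\operatorname{Re}\big[(1-\iota)(e^\ell-1)\big].
$$

The bracket is in $H^1$. Integrating and using (9), we get

$$
\|\tilde h\|^2=\|h\|^2+\Delta\,\|1-\iota\|^2.
$$

So $h$ is the unique minimizer, and $\varphi+h=\varphi e^\ell$ has no zeros in the upper half-plane.

Conversely, suppose that $\varphi+\tilde h$ has no zeros there. Since $1+\tilde h/\varphi$ is analytic across $\mathbb R$, its inner factor has the form $ce^{i\omega\tau}$. The condition $1-\iota\in L^2$ then forces $\iota=1$. $\square$

For the functions $p_0$ and $q_0$ in (5), $\Delta$ equals $(z_0+z_d)/2$ and $(z_0-z_d)/2$, respectively. We therefore define

$$
\kappa_\pm=\frac{|z_0\pm z_d|}2,\qquad \kappa=\min(\kappa_+,\kappa_-),\qquad \mathbb D_\pm=\{\omega\in\mathbb C:(z_0\pm z_d)\operatorname{Im}\omega>0\}.
$$

We call the transfer *regular* if $|z_0|\ne|z_d|$, that is, if $\kappa>0$. In both cases of (5) we have $|c_1|+|c_2|\le1$, so $|\varphi|\ge\big||c_1|-|c_2|\big|\ge|\Delta|$ on $\mathbb R$. Consequently

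$$
1\pm x_0\ge2\kappa^2. \tag{10}
$$

For a regular transfer, put

$$
F(\omega,x)=\kappa_+\Lambda\Big(\frac{1+x}{1+x_0(\omega)}\Big)+\kappa_-\Lambda\Big(\frac{1-x}{1-x_0(\omega)}\Big).
$$

**Theorem 1.** *Let $T>0$, and let $X_0,X_d$ be unit vectors.*

*(i) The set $\mathcal C$ is convex, and $E$ is convex on it.*

*(ii) If the transfer is regular, then*

$$
\mathcal C=\{x\in x_0+\mathcal H:\ |x|\le1\text{ on }\mathbb R\},\qquad E(x)=\frac2\pi\int F(\omega,x(\omega))\,d\omega. \tag{11}
$$

*For each $x\in\mathcal C$, exactly one control $u[x]$ attains $E(x)$. Among the controls with profile $x$, it is the only one for which $p$ has no zeros in $\mathbb D_+$ and $q$ has no zeros in $\mathbb D_-$. For each $c<1$, the map $x\mapsto u[x]$ is Lipschitz on bounded subsets of $\{x\in\mathcal C:|x|\le c\}$.*

*Proof:* We begin with (ii). By (4) and (6), every profile lies in $x_0+\mathcal H$ and has modulus at most one. Given such a function $x$, apply Lemma 2 to $(p_0,\frac{1+x}2)$ and to $(q_0,\frac{1-x}2)$. The resulting pair satisfies (6), so it comes from a control. Equation (7) and Lemma 2 give the value of $E$, the uniqueness and the characterization by zeros.

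The minimizing pair is

$$
p=p_0e^{\ell_+},\qquad q=q_0e^{\ell_-},\qquad \operatorname{Re}\ell_\pm=\frac12\log\frac{1\pm x}{1\pm x_0}, \tag{12}
$$

with $\ell_\pm$ in the Hardy space $H^2(\mathbb D_\pm)$. If $|x|\le c$, these real parts are uniformly bounded and depend on $x$ in a Lipschitz way in $L^2$. The Hilbert transform is bounded on $L^2$, and the exponential is Lipschitz where the real part is bounded above. So $(p,q)$ is a Lipschitz function of $x$, and Lemma 1 completes the proof of (ii).

For (i), take controls $u',u''$ and $t\in[0,1]$. We need a control $u$ with

$$
x_u=(1-t)x_{u'}+tx_{u''},\qquad \|u\|^2\le(1-t)\|u'\|^2+t\|u''\|^2. \tag{13}
$$

For a regular transfer this follows from (11). Otherwise, choose targets $X_d^n\to X_d$ that make the transfer regular. Let $u^n$ satisfy (13) with all profiles taken relative to $X_d^n$. Any weak limit point of $u^n$ satisfies (13) for $X_d$. $\square$

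Problem (P1) is therefore equivalent to the convex problem

$$
\min_{x\in\mathcal C}\quad \mathcal J(x)=\frac R2E(x)+2\int(1-x)\,d\mu. \tag{P2}
$$

The optimal values agree, and the minimizers of (P1) are the least-energy controls of the minimizers of (P2). The same reduction applies to any cost or constraint that is convex in the profile, such as the worst-case error on a band.

**Remark 1.** Let $X_0=(0,0,1)^\top$, and let $X_d$ have polar angle $\theta\in(0,\pi)$. Put $\nu=\sin^2(\theta/2)$ and $Q=(1-x)/2$. The linear terms in $F$ cancel, and

$$
E(x)=\frac2\pi\int\Big[\nu\log\frac\nu Q+(1-\nu)\log\frac{1-\nu}{1-Q}\Big]d\omega. \tag{14}
$$

The integrand is the relative entropy between the outcome distributions of a spin measurement along $X_d$ before and after the pulse.

### 2.3 Iteration Procedure and Its Convergence

Assume that the transfer is regular. Let $\Pi$ be convolution with $\sin(T\omega)/(\pi\omega)$, which is the orthogonal projection of real $L^2$ onto $\mathcal H$. It also maps $\mu$ into $\mathcal H$, and $\int\eta\,d\mu=\int\eta\,\Pi\mu\,d\omega$ for $\eta\in\mathcal H$. Set

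$$
\lambda=\frac{2\pi}R,\qquad \delta=\min\Big\{\frac{\kappa^2}2,\ \frac{\kappa^6}{8\lambda^2m^2T^2}\Big\},
$$

and

$$
D(\omega,x)=\int_{x_0(\omega)}^x\Big[\frac{\kappa_+}{\max(1+y,\delta)^2}+\frac{\kappa_-}{\max(1-y,\delta)^2}\Big]dy. \tag{15}
$$

This function is defined for all real $x$. By (10), it equals $F_x=\partial F/\partial x$ when $|x|\le1-\delta$. We consider the iteration

$$
x^{(k+1)}=x^{(k)}-\delta^2\,\Pi\big[D(\cdot,x^{(k)})-\lambda\mu\big]. \tag{16}
$$

Each step consists of a pointwise evaluation and a low-pass filter.

**Theorem 2.** *Let the transfer be regular, and let $R$, $T$ and $\mu$ be arbitrary.*

*(i) Problem (P1) has exactly one global minimizer $u_*$. Its profile satisfies $|x_*|\le1-\delta$ and*

$$
\Pi F_x(\cdot,x_*)=\lambda\Pi\mu. \tag{17}
$$

*(ii) For every $x^{(0)}\in x_0+\mathcal H$, the iterates (16) satisfy*

$$
\|x^{(k)}-x_*\|\le(1-\kappa\delta^2)^k\,\|x^{(0)}-x_*\|.
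$$

*For all large $k$ they lie in $\mathcal C$, and $\|u[x^{(k)}]-u_*\|=O\big((1-\kappa\delta^2)^k\big)$.*

*Proof:* (i) A minimizer exists. By strict convexity of $F$ in $x$, its profile $x_*$ is unique, and Theorem 1 gives $u_*=u[x_*]$.

Let $\xi=x_*-x_0$. Compare $x_*$ with $x_0+t\xi\in\mathcal C$, divide by $1-t$, and let $t\uparrow1$. Convexity and monotone convergence give

$$
\int\xi\,F_x(\omega,x_*)\,d\omega\le\lambda\int\xi\,d\mu\le2\lambda m, \tag{18}
$$

where

$$
\xi F_x=\xi^2\Big[\frac{\kappa_+}{(1+x_0)(1+x_*)}+\frac{\kappa_-}{(1-x_0)(1-x_*)}\Big]\ge0.
$$

Suppose that $\inf(1-x_*)<d<\delta$. By (10) and the decay of $\xi$, the infimum is attained at some $\omega_0$. The function $x_*$ is bounded by one and has spectrum in $[-T,T]$, so Bernstein's inequality gives $|x_*''|\le T^2$. Hence

$$
1-x_*\le2d\le\kappa^2\le\tfrac12(1-x_0)\qquad\text{for }|\omega-\omega_0|\le\sqrt{2d}/T.
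$$

On this interval $\xi\ge\frac12(1-x_0)$, and so $\xi F_x\ge\kappa^3/(4d)$. Now (18) yields $\kappa^3/(T\sqrt{2d})\le2\lambda m$, which contradicts $d<\delta$. The same argument applies to $1+x_*$, so $|x_*|\le1-\delta$.

It follows that $x_*+t\eta\in\mathcal C$ for every $\eta\in\mathcal H$ and small $|t|$. Differentiating $\mathcal J$ at $t=0$ gives (17).

(ii) By (i), $x_*$ is a fixed point of (16). The integrand in (15) lies between $\kappa$ and $\delta^{-2}$, because one of $1\pm y$ is at most one and $\kappa_++\kappa_-\le1$. Thus $x\mapsto x-\delta^2D(\omega,x)$ has slope in $[0,1-\kappa\delta^2]$. Since $\Pi$ has norm one and fixes $x^{(k)}-x_*$, the stated contraction follows.

Convergence in $\mathcal H$ is uniform, so $|x^{(k)}|\le1-\delta/2$ for large $k$. The Lipschitz assertion of Theorem 1 gives the rate for the controls. $\square$

The number of steps needed to reduce the error by a fixed factor is at most polynomial in $1/\kappa$ and $mT/R$. It does not depend on the number of spins. Equation (17) is a moment problem with an entropy potential, similar to those in covariance extension [15].

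**Remark 2 (Discretization of the ensemble).** Let $x_*'$ be optimal for another measure $\mu'$. Subtract the two equations (17), pair with $x_*-x_*'$, and use $F_{xx}\ge\kappa$. This gives

$$
\|x_*-x_*'\|\le\frac\lambda\kappa\,\|\Pi(\mu-\mu')\|.
$$

Hence, if sampled measures converge weakly to $\mu$, their globally optimal controls converge to $u_*$ in $L^2$.

**Remark 3 (Nonregular transfers).** Uniqueness can fail when $|z_0|=|z_d|$. In inversion, for instance, the phase of a control can be shifted at no cost. Problem (P2) is still convex. Moreover, moving $X_d$ by a distance $\epsilon$ changes $J$ by at most $2m\epsilon$. Theorem 2, applied to a regular target within that distance, thus gives a control within $4m\epsilon$ of the optimal cost.

### 2.4 Global Optimality of an Extremal

The derivatives of $X(T,\omega)$ with respect to $u$ are bounded uniformly in $\omega$, so $J$ is Fréchet differentiable. We call $u$ an *extremal* if $J'(u)=0$. This is the condition given by the maximum principle. The next result decides whether an extremal, however it was found, is the global minimizer.

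**Theorem 3.** *For a regular transfer, an extremal of (P1) is globally optimal if and only if $p$ has no zeros in the closed half-plane $\overline{\mathbb D}_+$ and $q$ has no zeros in $\overline{\mathbb D}_-$.*

*Proof:* For $u_*$, Theorem 1 excludes zeros in the open half-planes, and the bound $|x_*|\le1-\delta$ excludes real zeros.

Conversely, let $u$ be an extremal that passes the test, and let $x=x_u$. Then $u=u[x]$. The absence of real zeros, together with (10) and the decay of $x-x_0$, gives $\sup|x|<1$. Put $x_t=x+t(x_*-x)$. By Theorem 1, $\|u[x_t]-u\|=O(t)$, so

$$
\mathcal J(x_t)-\mathcal J(x)=J(u[x_t])-J(u)=o(t)\qquad(t\downarrow0).
$$

Convexity implies $\mathcal J(x_*)\ge\mathcal J(x)$. Thus $x=x_*$ and $u=u_*$. $\square$

**Remark 4.** Some test of this kind is needed even for one spin. Take $\mu$ to be the unit mass at $0$, with $X_0=(0,0,1)^\top$ and $X_d=(1,0,0)^\top$. The constant control $(\vartheta/T,0)$ is an extremal whenever $R\vartheta=2T\cos\vartheta$. The number of such $\vartheta$ tends to infinity as $R\to0$.

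## 3 Optimal Control of Ensemble Rotations

A refocusing pulse or a quantum gate must act correctly on every initial state. For a fixed $U_d\in SU(2)$, this leads to the problem

$$
\min_u\quad \frac R2\|u\|^2+\int\|U(T,\omega)-U_d\|_F^2\,d\mu(\omega), \tag{P3}
$$

subject to (2), where $\|\cdot\|_F$ is the Frobenius norm. This cost distinguishes $U_d$ from $-U_d$. Its integrand equals $4(1-w_u)$, where

$$
w_u(\omega)=\tfrac12\operatorname{tr}\big(U_d^*U(T,\omega)\big)
$$

is the *gate profile*. A constant rotation of $(u_1,u_2)$ conjugates $U$ by a diagonal element of $SU(2)$. We may therefore assume that

$$
U_d=d_0I-i(d_1\sigma_1+d_3\sigma_3)=U_d^\top.
$$

The reflected control $\tilde u(t)=(-u_1(T-t),u_2(T-t))$ generates $U(T,\omega)^\top$, so it has the same gate profile and energy as $u$. We call $u$ *symmetric* if $u=\tilde u$. Luy et al. [13] build rotations from state transfers by such a symmetric extension. We show that no other control does better.

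**Theorem 4.** *Let $X_0=(0,1,0)^\top$ and $X_d=(-d_3,d_0,d_1)^\top$. A function is the gate profile of a control on $[0,T]$ of energy at most $E_0$ if and only if it is the profile, for the transfer from $X_0$ to $X_d$, of a control on $[0,T/2]$ of energy at most $E_0/2$.*

*If $U_d$ is not diagonal, this transfer is regular and (P3) has a unique minimizer. It is symmetric, and its second half is the minimizer of (P1) with duration $T/2$.*

*Proof:* Let $u$ be symmetric, and let $V$ be the propagator of its second half. Then $U=VV^\top=V\sigma_2V^*\sigma_2$. Since $\sigma_2U_d^*=X_d\cdot\sigma$,

$$
w_u=\tfrac12\operatorname{tr}\big[(X_d\cdot\sigma)\,V\sigma_2V^*\big].
$$

This is the state profile of the second half, which is an arbitrary control and carries half of the energy. It remains to replace a given control by a symmetric one with the same gate profile and no more energy.

Suppose first that $d_1\ne0$. Apply Section 2.1 with $f=(1,0)^\top$ and $e=U_df$. Then $w_u=\operatorname{Re}(e^{-i\omega T/2}p)$, and $p_0,q_0$ are constants with $|q_0|=|d_1|$. By (6), (7) and Lemma 2 applied to $q$, every $p\in p_0+\mathcal P$ with $|p|\le1$ is produced by exactly one control of least energy. That energy is

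$$
\frac2\pi\int\Big[|p-p_0|^2+d_1^2\,\Lambda\Big(\frac{1-|p|^2}{d_1^2}\Big)\Big]d\omega.
$$

The integrand is $-d_1^2\log(1-|p|^2)$ plus a real-affine function of $p$, so it is strictly convex. Prescribing $w_u$ is an affine constraint on $p$. Hence the least-energy control with a given attainable gate profile, which exists by weak compactness, is unique. Its reflection has the same profile and energy, so it is symmetric.

If $d_1=0$, approximate $U_d$ by gates of the same form with $d_1\ne0$. For each of them, replace the given control by a symmetric one, and then take a weak limit.

Finally, for $d_1\neq0$ the transfer in the statement has $\kappa_\pm=|d_1|/2>0$. A minimizer of (P3) has least energy for its gate profile, so it is symmetric. On symmetric controls, the cost of (P3) is twice the cost of (P1) for the second half. Theorem 2 completes the proof. $\square$

## 4 The Optimal Error Exponent

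We now ask how accurate a long pulse of limited power can be. Let $X_0=(0,0,1)^\top$, let $X_d$ have polar angle $\theta\in(0,\pi]$, and put $\nu=\sin^2(\theta/2)$. For a half-bandwidth $B>0$ and a root-mean-square amplitude $\Omega>0$, define

$$
\varepsilon(T)=\inf_{\|u\|^2\le\Omega^2T}\ \max_{|\omega|\le B}|X(T,\omega)-X_d|^2.
$$

For $A>B$, let

$$
\Gamma(A)=\int_B^A\sqrt{\frac{A^2-\omega^2}{\omega^2-B^2}}\,d\omega.
$$

This complete elliptic integral is continuous and strictly increasing in $A$.

**Theorem 5.** *For transfers from equilibrium as above,*

$$
\lim_{T\to\infty}-\frac1T\log\varepsilon(T)=\Gamma\Big(\sqrt{B^2+\Omega^2/\nu}\Big). \tag{19}
$$

*Moreover, for every $T>0$ and $A>B$, any control whose squared error on $[-B,B]$ is at most $4e^{-T\Gamma(A)}$ satisfies*

$$
\|u\|^2\ge\nu T(A^2-B^2)-\frac{4A}\pi. \tag{20}
$$

*Proof:* See Appendix 7.2. $\square$

**Remark 5.** As $\Omega/B\to0$, the exponent (19) is asymptotic to $\pi\Omega^2/(4\nu B)$. For inversion, this is the Landau–Zener exponent of a linear sweep across the band. As $\Omega/B\to\infty$, it is asymptotic to $(\Omega/\sqrt\nu)\log(\Omega/B)$. At any fixed exponent, a flip through $\theta$ needs exactly $\sin^2(\theta/2)$ times the power needed for inversion.

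## 5 Examples

**Example 1 (Broadband excitation).** As in [1, Example 2], take $X_0=(0,0,1)^\top$ and $X_d=(1,0,0)^\top$, and let $\mu$ be Lebesgue measure on $[-1,1]$. Then $x_0=0$ and $\kappa_\pm=\frac12$, and (P2) becomes

$$
\min_{x\in\mathcal H,\ |x|\le1}\ -\frac R{2\pi}\int_{\mathbb R}\log(1-x^2)\,d\omega+2\int_{-1}^1(1-x)\,d\omega.
$$

The optimal pulse is unique for all $R$ and $T$. The substitution $(\omega,u_2,X_2)\mapsto(-\omega,-u_2,-X_2)$ leaves the problem invariant. Therefore the optimal pulse has $u_2\equiv0$.

Minimizing the integrand pointwise gives a bound valid for every duration:

$$
J(u)\ge-\frac R\pi\log(1-y^2)+4(1-y),\qquad\text{where } y\in(0,1),\quad \frac y{1-y^2}=\frac{2\pi}R.
$$

The Fejér means of $y\mathbf 1_{[-1,1]}$ with spectrum in $[-T,T]$ lie in $\mathcal C$, are bounded by $y$, and converge to that function in $L^2$. So the optimal cost tends to this bound as $T\to\infty$. For $R=1$ we have $y\approx0.9236$, and the limiting cost is approximately $0.916$.

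**Example 2 (Robustness of arbitrary order).** Following [5], call a transfer robust to order $N$ if $X(T,\omega)-X_d=O(\omega^{N+1})$ as $\omega\to0$. This is the affine condition $1-x=O(\omega^{2N+2})$. By Theorem 1, minimizing energy subject to it is a convex problem for every $N$.

The condition passes to weak limits of controls, since profiles form a normal family of entire functions. For a regular transfer, the problem thus has exactly one solution whenever it is feasible. From equilibrium with $0<\theta<\pi$ it is always feasible, as shown by the profile

$$
x=1-2\nu\Big[1-\operatorname{sinc}^2\frac{T\omega}{2N+2}\Big]^{N+1},\qquad \operatorname{sinc}t=\frac{\sin t}t.
$$

## 6 Conclusion

For Bloch ensembles with Larmor dispersion and common endpoints, the trade-off between energy and terminal error is convex in the fidelity profile. For regular transfers, this gives a unique optimal control, a contraction that finds it for every scalar weight, and an exact test of global optimality. Fixed rotations reduce to state transfers, and the energy formula determines the optimal error exponent from equilibrium. The proofs use both control channels and the unitarity of the dynamics. They leave open whether a similar reduction exists with relaxation or RF inhomogeneity.

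## 7 Appendix

### 7.1 Proof of Lemma 1

*Step 1: the direct map.* With $g=a-1$, equation (3) reads

$$
g(t)=-\int_0^t\bar v(r)b(r)\,dr,\qquad b(t)=\int_0^te^{i\omega(t-r)}v(r)\big(1+g(r)\big)dr.
$$

In the Picard series, the term of degree $n$ in $(v,\bar v)$ has spectrum in $[0,t]$ and norm at most $\|v\|\,\|v\|_{L^1}^{n-1}/(n-1)!$. Thus $v\mapsto(g,b)|_{t=T}$ is a real-analytic map from $L^2$ to $\mathcal P^2$. By unitarity its values lie in $\mathcal M$.

The kernels $\alpha,\beta$ of $g,b$ satisfy

$$
\alpha(t,\tau)=-\int_\tau^t\bar v(r)\beta(r,\tau)\,dr,\qquad
\beta(t,\tau)=v(t-\tau)+\int_{t-\tau}^tv(r)\alpha(r,\tau-t+r)\,dr.
$$

For continuous $v$, the series converges uniformly on $0\le\tau\le t\le T$. The kernels are then continuous there, and

$$
\beta(t,0)=v(t),\qquad \alpha(t,t)=0,\qquad \beta(t,t)=v(0),\qquad \alpha(T,0)=-\|v\|^2. \tag{21}
$$

Take kernels in $g+\bar g+|g|^2+|b|^2=0$ at $\tau>0$, and let $\tau\downarrow0$. This gives $\alpha(T,0)+\|g\|^2+\|b\|^2=0$. Since $\|u\|^2=4\|v\|^2$, the energy identity holds for continuous $v$, and by density for all $v$.

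*Step 2: a linear system.* Let $(g,b)\in\mathcal P^2$ have kernels $\alpha,\beta$, and put $a=1+g$. Let $\rho\in L^2(0,T)$ solve the Volterra equation

$$
\rho+\alpha*\rho=\beta\quad\text{on }(0,T). \tag{22}
$$

In the equivalent norm $\|e^{-c\tau}\rho\|$, convolution with $\alpha$ has norm at most $\|\alpha\|/\sqrt{2c}$. Taking $c$ large shows that $\rho$ exists and is unique. It also shows that $\rho$ is a real-analytic function of $(\alpha,\beta)$, Lipschitz on bounded sets.

For $0<s\le T$, let $K_s$ be convolution with $\rho$ on $L^2(0,s)$, and put

$$
\gamma_s=(I+K_sK_s^*)^{-1}\big(\rho|_{(0,s)}\big).
$$

*Claim.* Let $g_s,b_s$ have kernels $\alpha_s,\beta_s\in L^2(0,s)$, and put $a_s=1+g_s$. Suppose that

$$
a_sb-b_sa\qquad\text{and}\qquad e^{i\omega s}(\bar a_sa+\bar b_sb) \tag{23}
$$

have spectrum in $[s,\infty)$. Then $\beta_s=\gamma_s$ and $\alpha_s=-K_s^*\gamma_s$.

To see this, restrict the kernels of (23) to $(0,s)$, substitute (22), and cancel the invertible operator $I+\alpha*$. With $(Ch)(\tau)=\overline{h(s-\tau)}$, the result is

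$$
\beta_s=\rho+K_s\alpha_s,\qquad C\alpha_s+K_sC\beta_s=0.
$$

Since $CK_sC=K_s^*$, the claim follows.

For $(g,b)\in\mathcal M$, the claim applies with $s=T$ and $(a_s,b_s)=(a,b)$. Hence an element of $\mathcal M$ is determined by its $\rho$.

*Step 3: the inversion formula.* Let $(a,b)$ come from a continuous $v$. Let $(a_s,b_s)$ be the pair generated by the part of $v$ on $[T-s,T]$. Inverting the corresponding unitary transition matrix shows that the functions (23) are $e^{i\omega s}b(T-s,\omega)$ and $e^{i\omega s}a(T-s,\omega)$. The claim applies, and (21) gives $v(T-s)=\beta_s(s)=\gamma_s(s)$. That is,

$$
v(T-s)=\rho(s)-\int_0^s\rho(s-r)\,(K_s^*\gamma_s)(r)\,dr. \tag{24}
$$

Formula (24) defines a map $\Psi:\rho\mapsto v$ on all of $L^2(0,T)$. We have $\|K_s\|\le\sqrt T\|\rho\|$ and $\|(I+K_sK_s^*)^{-1}\|\le1$. By the resolvent identity and the Cauchy–Schwarz inequality, $\Psi$ is Lipschitz on bounded sets. Also $t\mapsto\Psi(t\rho)$ is real-analytic on $\mathbb R$, because $(I+t^2K_sK_s^*)^{-1}$ is holomorphic near each real $t$, with bounds uniform in $s$.

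*Step 4: bijectivity.* Let $\mathcal R:v\mapsto\rho$ be the real-analytic map given by Steps 1 and 2. By Step 3 and density, $\Psi\circ\mathcal R$ is the identity. This proves injectivity.

The derivative of $\mathcal R$ at $0$ is the isomorphism $v\mapsto v(T-\cdot)$. So the range of $\mathcal R$ contains a neighborhood of $0$, and $\mathcal R\circ\Psi$ is the identity there. For any $\rho$, the analytic identity $\mathcal R(\Psi(t\rho))=t\rho$ extends from small $t$ to $t=1$.

Now take $(g,b)\in\mathcal M$ and its $\rho$. The control $\Psi(\rho)$ generates an element of $\mathcal M$ with the same $\rho$, which must be $(g,b)$ by Step 2. The inverse map is thus given by (22) and (24), and it is Lipschitz on bounded sets. $\square$

### 7.2 Proof of Theorem 5

*Step 1: a comparison potential.* Fix $A>B$ and write $\Gamma=\Gamma(A)$. In the closed upper half-plane, define

$$
\Theta(z)=\int_0^z\sqrt{\frac{\zeta^2-A^2}{\zeta^2-B^2}}\,d\zeta,\qquad \Phi(z)=\operatorname{Im}\Theta(z)-\Gamma,
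$$

where the root tends to $1$ at infinity. Extend $\Phi$ by $\Phi(\bar z)=\Phi(z)$, and let $\Sigma=[-B,B]\cup\{\omega\in\mathbb R:|\omega|\ge A\}$.

The derivative $\Theta'$ is positive in the interior of $\Sigma$ and purely imaginary on the two gaps. Consequently $\Phi$ is continuous, even, and harmonic off $\Sigma$. It is subharmonic with Riesz measure $\pi^{-1}\operatorname{Re}\Theta'(\omega)\,d\omega$. On the real line, $\Phi=-\Gamma$ for $|\omega|\le B$, $\Phi=0$ for $|\omega|\ge A$, and $\Phi\le0$ everywhere. Since $\Theta'=1+O(z^{-2})$, the function $\Phi-|\operatorname{Im}z|$ is bounded. Integration by parts gives

$$
-\int_{\mathbb R}\Phi\,d\omega=2\int_B^A\omega\sqrt{\frac{A^2-\omega^2}{\omega^2-B^2}}\,d\omega=\frac\pi2(A^2-B^2). \tag{25}
$$

*Step 2: the energy bound.* Let $Q=(1-x_u)/2$, so that the squared error is $4Q$. Suppose that $Q\le e^{-T\Gamma}$ on $[-B,B]$. The entire function $Q$ satisfies $|Q(z)|\le e^{T|\operatorname{Im}z|}$. Hence $\log|Q|-T\Phi$ is subharmonic and bounded above off $\Sigma$, and it is nonpositive on $\Sigma$. The extended maximum principle [18], which allows the single exceptional boundary point $\infty$, gives $\log Q\le T\Phi$ on $\mathbb R$.

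Here $q_0$ is a constant with $|q_0|^2=\nu>0$, also when $\theta=\pi$. By (7), Lemma 2 and (25),

$$
\|u\|^2\ge\frac{2\nu}\pi\int_{-A}^A\Lambda(Q/\nu)\,d\omega\ge\nu T(A^2-B^2)-\frac{4A}\pi\,\nu(1-\log\nu).
$$

Since $\nu(1-\log\nu)\le1$, this proves (20).

*Step 3: an entire function with modulus close to $e^{r\Phi}$.* We use the classical discretization of a Riesz measure; see [19]. For $r>0$, let $N(t)=(r/\pi)\operatorname{Re}\Theta(t)$. This function is odd, continuous, nondecreasing and $O(|t|)$. We have

$$
r\big(\Phi(z)-\Phi(0)\big)=\int_0^\infty\log|1-z^2/t^2|\,dN(t).
$$

Indeed, the right side minus the left side is an even harmonic function that vanishes at $0$ and is at most $C(1+|z|)$. It is therefore zero.

Choose $t_k>0$ with $N(t_k)=k-\frac12$ for $k\ge1$. Let $h_r(z)=c\prod_k(1-z^2/t_k^2)$, with $c>0$ fixed by $|h_r(i)|=e^{r\Phi(i)}$. This function has exponential type and is real on $\mathbb R$. The odd counting function $N_0$ of its zeros satisfies $|N_0-N|\le\frac12$. For $\operatorname{Im}z>0$,

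$$
\log|h_r(z)|-r\Phi(z)=\lim_{L\to\infty}\int_{-L}^L\log\Big|\frac{t-z}{t-i}\Big|\,d(N_0-N)(t).
$$

The ratio $|t-z|^2/(1+t^2)$ is the Rayleigh quotient of a positive $2\times2$ matrix with trace $1+|z|^2$ and determinant $(\operatorname{Im}z)^2$. It passes once up and once down between the two eigenvalues as $t$ runs through $\mathbb R\cup\{\infty\}$. The integrand thus has total variation at most $2\log\big((1+|z|^2)/\operatorname{Im}z\big)$. Integration by parts gives

$$
\big|\log|h_r(z)|-r\Phi(z)\big|\le\log\frac{1+|z|^2}{\operatorname{Im}z}. \tag{26}
$$

*Step 4: a nearly optimal profile.* For large $T$, set

$$
n=\lceil T\rceil,\qquad L=\log T,\qquad M=T^{1/4},\qquad 2r=T-\frac{2n}L-\frac4M=T-o(T).
$$

Define

$$
G(\omega)=e^{-C\sqrt T}\,|h_r(\omega+i/T)|^2\operatorname{sinc}^4(\omega/M),\qquad Z(\omega)=\big(1-\operatorname{sinc}^2(\omega/L)\big)^n.
$$

For $0<y\le1$ we have $|\Theta'(\omega+iy)|=O(y^{-1/2})$, uniformly in $\omega$. Hence $|\Phi(\omega+i/T)-\Phi(\omega)|=O(T^{-1/2})$. Also $(2+\omega^2)\operatorname{sinc}^2(\omega/M)\le2+M^2$. By (26), a large enough constant $C=C(A,B)$ gives

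$$
G\le e^{2r\Phi}\le1\ \text{ on }\mathbb R,\qquad \log G\ge2r\Phi-O(\sqrt T)\ \text{ on }[-M,M].
$$

Writing $|h_r(\omega+i/T)|^2=h_r(\omega+i/T)h_r(\omega-i/T)$ extends $G$ to an entire function of exponential type. It is bounded on $\mathbb R$, so (26) on the imaginary axis shows that its type is at most $2r+4/M$. The type of $Z$ is $2n/L$.

Thus $Y=1-(1-G)(1-Z)$ has type at most $T$, and on $\mathbb R$

$$
\max(G,Z)\le Y\le\min(1,G+Z).
$$

On $[-B,B]$ this gives

$$
Y\le e^{-2r\Gamma}+\Big(\frac{B^2}{3L^2}\Big)^n=e^{-T\Gamma+o(T)}.
$$

Using $Y\ge G$ on $[-M,M]$ and $Y\ge Z\ge(1-L^2/\omega^2)^n$ elsewhere, we obtain from (25)

$$
-\int\log Y\,d\omega\le\frac{\pi T}2(A^2-B^2)+O(M\sqrt T)+O\Big(\frac{nL^2}M\Big)=\frac{\pi T}2(A^2-B^2)+o(T).
$$

Since $0\le1-Y\le\min(1,-\log Y)$, the Paley–Wiener theorem gives $1-Y\in\mathcal H$.

For $\theta<\pi$, Theorem 1 shows that $x=1-2\nu Y$ is a profile. The second term in (14) is nonpositive, so

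$$
E(x)\le-\frac{2\nu}\pi\int\log Y\,d\omega\le\nu T(A^2-B^2)+o(T). \tag{27}
$$

For $\theta=\pi$, keep $T$ and $Y$ fixed, let $\theta\uparrow\pi$, and take a weak limit of the controls. The limit has profile $1-2Y$, and (27) holds with $\nu=1$. In both cases the squared error on the band is $4\nu Y\le e^{-T\Gamma+o(T)}$.

*Step 5: the limit.* Let $A_*=\sqrt{B^2+\Omega^2/\nu}$. If $A>A_*$, then (20) gives $\varepsilon(T)\ge4e^{-T\Gamma(A)}$ for large $T$. If $B<A<A_*$, then (27) gives $\varepsilon(T)\le e^{-T\Gamma(A)+o(T)}$. Letting $A\to A_*$ proves (19). $\square$
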